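# Limits of Fixed Spectral Aggregation in Mixed Membership Autoregressive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** An autoregressive network carries community information in two matrices, one for edge formation and one for edge dissolution. Sun, Zhang, Jin and Wu combine them by a sum of squares. We determine how far any fixed matrix polynomial can improve on that choice. We consider stationary networks with $p$ nodes, $n$ transitions and a fixed number $K$ of communities, whose transition probabilities have constant row sums and differ from fixed constants by $O((np)^{-1/2})$. The estimated matrices are centered and standardized, and detection means that the top eigenvalue leaves the bulk. When the connectivity parameters are known, the critical signal-to-noise ratio is $1$. The worst-case threshold of the sum of squares is $\sqrt2$ for every $K$, and no scalar quadratic does better. For $K=2$, the best worst-case threshold among polynomials with a linearization of size $N$ is exactly $\sec\{\pi/(N+1)\}$. A single polynomial can come arbitrarily close to $(1+\sqrt2)/2$, or do better, for all $K$ at once. No single polynomial reaches $1.005$ for all $K$, because the size needed for that threshold is $\exp\{\Theta(K^2)\}$.

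*Key words and phrases:* Autoregressive networks; Community detection; Lower bound; Mixed membership; Noncommutative polynomial; Spectral threshold.

## 1. Introduction

Communities in a dynamic network affect both how edges appear and how they disappear. The autoregressive model of Jiang et al. (2023) records these effects in two probability matrices, $P_1$ and $P_2$. A spectral method must merge the two estimates without knowing how the signal is divided between them.

Jiang et al. (2023) used a sum of two Laplacians. Sun et al. (2024+) extended the model to mixed memberships and observed that signals can cancel in a sum. They proposed
$$P^*=P_1^2/\|P_1\|_F^2+P_2^2/\|P_2\|_F^2,$$
and proved consistency when $\lambda_K(P^*)\gg\sqrt{\log p/n}+p^{-1/2}$. We ask what this protection against cancellation costs, and whether another combination would cost less. The question has exact answers at the much smaller scale $\lambda_K(P^*)=O\{1/(np)\}$, where communities first become visible in the spectrum.

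Sums of squares are also used for multilayer networks (Lei and Lin, 2023). With many layers, Lei et al. (2024) showed that they are nearly optimal in order of magnitude under the low-degree conjecture. Such results do not determine constants for two matrices. Sharp thresholds have been studied for labelled block models (Heimlicher et al., 2012), and Yang et al. (2026) obtained one for multi-view spiked matrices by linearizing message passing for the given model. Dhara et al. (2024) showed that one matrix encoding can be insufficient for exact recovery. Belinschi et al. (2021) located the outliers of a given polynomial in random matrices. Here we optimize the worst-case threshold over the polynomial itself.

We obtain three results in the weak-signal model of Section 2.

1. The centered and standardized sum of squares has threshold $\sqrt2$, compared with $1$ when the parameters are known.
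2. With two communities, the optimal threshold at linearization size $N$ is $\sec\{\pi/(N+1)\}$. The case $N=1$ is the cancellation problem, and the sum of squares attains the optimum at $N=3$.
3. The best threshold that one polynomial can guarantee for all $K$ lies in $[1.005,(1+\sqrt2)/2]$. Reaching $1.005$ with $K$ communities takes size $\exp\{\Theta(K^2)\}$.

To our knowledge, the second and third results are new. The lower bounds concern polynomials that stay fixed as the network grows, and do not apply to arbitrary algorithms.

Several ideas come from elsewhere. Our constructions are related to the Bethe Hessian (Saade et al., 2014) and to the norm formula of Lehner (1999). The number $\cos\{\pi/(N+1)\}$ and the compression that produces it are familiar from numerical ranges (Haagerup and de la Harpe, 1992; Gau and Wu, 1998). Our signal-to-noise ratio is the squared operator Hilbert space norm of Pisier (1996). The closest precursor of the third result is Pisier (2014). He used packings of quantum expanders to bound the number of blocks needed to approximate that norm, for tuples of sufficiently many matrices. We adapt his approach to two Hermitian matrices and to coefficients without block structure.

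Section 2 sets up the model, Section 3 constructs the aggregators, Section 4 states the theorems and Section 5 concludes. All proofs are in the Supplementary Materials below.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\lambda_j$ for the $j$th largest eigenvalue. A bar denotes entrywise conjugation. For pairs $T=(T_1,T_2)$ and $\Lambda=(\Lambda_1,\Lambda_2)$, put
$$T\cdot\Lambda=T_1\otimes\Lambda_1+T_2\otimes\Lambda_2,\qquad \operatorname{snr}(\Lambda)=\|\Lambda\cdot\bar\Lambda\|.$$
For a word $w=m_1\cdots m_k$ in the letters $1,2$, let $T_w=T_{m_1}\cdots T_{m_k}$.

## 2. The model and its spectral aggregators

### 2.1 Model

For $i<j$, let $(X_{ij}^t)_{t=0}^n$ be independent stationary Markov chains on $\{0,1\}$. Each moves from $0$ to $1$ with probability $P_1(i,j)$ and from $1$ to $0$ with probability $P_2(i,j)$. Here $P_m=\boldsymbol\Theta B_m\boldsymbol\Theta^\top$, and the rows of the $p\times K$ matrix $\boldsymbol\Theta$ are probability vectors.

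**Assumption 1.** $K\ge2$ is fixed, $n,p\to\infty$ at any relative speed, and $\lambda_K(\boldsymbol\Theta^\top\boldsymbol\Theta)\ge cp$ for a constant $c>0$.

Let $U$ be a $p\times(K-1)$ orthonormal basis of the part of the column space of $\boldsymbol\Theta$ orthogonal to $\mathbf 1$. Then $U=\boldsymbol\Theta R$ with $\|R\|\le(cp)^{-1/2}$, so the entries of $U$ are $O(p^{-1/2})$.

**Assumption 2.** For fixed $\alpha,\beta>0$ with $\alpha+\beta<1$ and a fixed pair $\Lambda$ of real symmetric matrices,
$$P_1=\alpha\mathbf 1\mathbf 1^\top+\sigma_1\sqrt{p/n}\,U\Lambda_1U^\top,\qquad P_2=\beta\mathbf 1\mathbf 1^\top+\sigma_2\sqrt{p/n}\,U\Lambda_2U^\top,$$
where $\sigma_1^2=\alpha(1-\alpha)(\alpha+\beta)/\beta$ and $\sigma_2^2=\beta(1-\beta)(\alpha+\beta)/\alpha$.

We call $\Lambda$ the *signal*. Since $U=\boldsymbol\Theta R$ and $\mathbf 1=\boldsymbol\Theta\mathbf 1$, every signal defines a valid mixed membership model once $np$ is large.

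Let $\widehat P_1,\widehat P_2$ contain the empirical transition frequencies, with $0/0=0$. Subtract from the off-diagonal entries of $\widehat P_m$ their average, and divide them by $\sqrt p$ times their standard deviation. Set the diagonal to zero and call the result $A_m$.

### 2.2 Aggregators

An *aggregator* is a self-adjoint polynomial $F(x)=\sum_w c_w\otimes x_w$ in two noncommuting variables. Its coefficients are complex square matrices that do not depend on $n$, $p$ or the data. The analogue of $P^*$ is
$$Q(x)=x_1^2+x_2^2.$$

We measure size by linearization. The aggregator $F$ has *order at most $N$* if, for every real $z$, there are $N\times N$ matrices $b_0,b_1,b_2$ such that, for all bounded self-adjoint $x_1,x_2$,
$$z\text{ is an eigenvalue of }F(x)\iff b_0\otimes I-b_1\otimes x_1-b_2\otimes x_2\text{ has a nonzero kernel}.\tag{2.1}$$

An aggregator of degree $d\ge1$ with $M\times M$ coefficients has order at most $M(2^d-1)$. To see this, rewrite $F(x)v=zv$ as a linear system in the unknowns $x_wv$ with $|w|<d$. In particular, weighted sums have order $1$. Every scalar quadratic, including every reweighting of $Q$, has order at most $3$.

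### 2.3 Detection

Let $\mathcal F$ be the Hilbert space with an orthonormal basis $\delta_w$ indexed by all words. Define $\ell_m\delta_w=\delta_{mw}$ and $s_m=\ell_m+\ell_m^*$, and let $\Pi$ project onto $\delta_\emptyset$. For a Hermitian pair $\Lambda$, put
$$s_m^\Lambda=I\otimes s_m+\Lambda_m\otimes\Pi,\qquad e_F(\Lambda)=\max\operatorname{sp}F(s^\Lambda).$$
We say that $F$ *detects* $\Lambda$ if $e_F(\Lambda)>e_F(0)$. The following proposition gives the statistical meaning of this definition. In it, $v_j$ is a unit eigenvector of $F(A)$ for its $j$th largest eigenvalue.

**Proposition 1.** *Under Assumptions 1–2, the following hold.*

*(a) $\lambda_1\{F(A)\}\to e_F(\Lambda)$ in probability.*

*(b) If $F$ has degree at most two and detects $\Lambda$, then $\|(I\otimes U^\top)v_1\|$ exceeds a positive constant with probability tending to one.*

*(c) Suppose $e_F(0)$ is not an eigenvalue of $F(s)$, and fix $\Lambda$. For all but finitely many $t$, if the signal is $t\Lambda$ and $F$ does not detect it, then $\|(I\otimes U^\top)v_j\|\to0$ in probability for each fixed $j$.*

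The *worst-case threshold* of $F$ is
$$\rho_K(F)=\sup\{\operatorname{snr}(\Lambda):\ \Lambda\text{ is a signal of size }K-1\text{ that }F\text{ does not detect}\}.$$

## 3. Methodology

For a Hermitian $N\times N$ pair $T$, define
$$F_T(x)=T_1\otimes x_1+T_2\otimes x_2-(T_1^2+T_2^2)\otimes I.$$
This aggregator is linear and has order at most $N$. One uses it by computing the leading eigenvector of the $Np\times Np$ matrix $F_T(A)$.

**Proposition 2.** *If $\operatorname{snr}(T)=1$, then $e_{F_T}(0)=1$, and $F_T$ detects $\Lambda$ if and only if $\lambda_1(T\cdot\Lambda)>1$.*

We use two choices that require no knowledge of the signal. Each is rescaled so that $\operatorname{snr}(T)=1$.

**The path aggregator.** Let $\mathbf J$ be the nilpotent Jordan block of size $N\ge2$. Take $T$ proportional to
$$C_1=(\mathbf J+\mathbf J^\top)/2,\qquad C_2=(\mathbf J-\mathbf J^\top)/(2\mathrm i).\tag{3.1}$$
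Then $F_T(A)$ is block tridiagonal, with off-diagonal blocks proportional to $A_1\pm\mathrm iA_2$.

**The tree aggregator.** Take $T$ proportional to $s^{(h)}$, the compression of $(s_1,s_2)$ to words of length at most $h$, where $h\ge1$. Its order is at most $2^{h+1}-1$.

## 4. Theoretical results

The theorems concern detection as defined in Section 2.3, and so apply to networks satisfying Assumptions 1–2. We first compare the sum of squares with an aggregator chosen for a known signal.

**Theorem 1.** *(a) Some aggregator detects $\Lambda$ if and only if $\operatorname{snr}(\Lambda)>1$.*

*(b) $Q$ detects $\Lambda$ if and only if $\|\Lambda_1^2+\Lambda_2^2\|>\sqrt2$. Moreover, $\rho_K(Q)=\sqrt2$ for every $K\ge2$.*

The next theorem solves the two-community problem at every order.

**Theorem 2.** *For every $K\ge2$, an aggregator $F$ of order at most $N$ satisfies*
$$\rho_K(F)\ge\sec\frac{\pi}{N+1},$$
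*where the right side is $\infty$ for $N=1$. For $K=2$ and every $N\ge2$, the path aggregator attains equality.*

**Remark 1.** For $N=1,\dots,5$, the bounds are $\infty,\ 2,\ \sqrt2,\ \sqrt5-1,\ 2/\sqrt3$. Thus $Q$ is optimal at order three for every $K$, and no aggregator has threshold $1$.

Finally, we consider many communities. The limit $n,p\to\infty$ is taken for each fixed $K$.

**Theorem 3.** *(a) For every $K\ge2$, the tree aggregator of depth $h$ satisfies*
$$\rho_K\le\frac{1+\sqrt2}{2}\sec^2\frac{\pi}{h+2}.$$

*(b) For every $K\ge2$ and $0<\varepsilon\le1$, some linear aggregator of order at most $(12/\varepsilon)^{K^2}$ has $\rho_K\le1+\varepsilon$.*

*(c) There are absolute constants $c,K_0>0$ such that, for $K\ge K_0$, every aggregator with $\rho_K\le1.005$ has order at least $\exp(cK^2)$.*

*In particular,*
$$1.005\le\inf_F\sup_K\rho_K(F)\le\frac{1+\sqrt2}{2}.$$

**Remark 2.** Part (a) improves on $\sqrt2$ when $h\ge7$. By part (c), a scalar polynomial needs degree at least $cK^2$ to reach $1.005$. A single matrix presents no such obstruction, since its extreme eigenvalues detect every spike of norm greater than one, whatever its fixed rank.

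## 5. Conclusion

In the weak-signal model, the sum-of-squares rule of Sun et al. (2024+), after centering and standardization, is an optimal aggregator of its size. Larger aggregators improve on it, by an amount that we have determined exactly for two communities. No fixed aggregator approaches the known-signal threshold uniformly in the number of communities. The exact value of $\inf_F\sup_K\rho_K(F)$ remains open, as does the question of whether Theorem 3(c) has an analogue for general efficient algorithms.

## Supplementary Materials

### S1. Preliminary facts

**(F1)** We use the inequality of Haagerup (1985); see also Pisier (1996):
$$\Big\|\sum_i a_i\otimes b_i\Big\|^2\le\Big\|\sum_i a_i\otimes\bar a_i\Big\|\,\Big\|\sum_i b_i\otimes\bar b_i\Big\|.$$
It gives $\operatorname{snr}(\Lambda)^{1/2}=\sup\{\|T\cdot\Lambda\|:\operatorname{snr}(T)\le1\}$. Hence $\operatorname{snr}^{1/2}$ is a norm. It also shows that the snr of a direct sum is the largest snr of its summands.

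**(F2)** For a Hermitian $N\times N$ pair $T$, the matrix $T\cdot\bar T$ represents the self-adjoint positive map $\Phi(X)=\sum_mT_mXT_m$. By the Perron–Frobenius theorem, $\operatorname{snr}(T)$ is an eigenvalue of $\Phi$ with a positive semidefinite eigenvector. Pairing with that eigenvector shows that $\operatorname{snr}(T)=1$ whenever $\Phi$ fixes a positive definite matrix.

For $Z=\sum_mT_m\otimes\ell_m$, it follows that
$$\operatorname{snr}(T)^k\le\|Z^k\|^2=\|\Phi^k(I)\|\le\sqrt N\operatorname{snr}(T)^k.$$
Multiplying $\delta_w$ by $e^{\mathrm i\phi|w|}$ conjugates $Z$ to $e^{\mathrm i\phi}Z$. Thus $\operatorname{snr}(T)^{1/2}$ is a boundary point of $\operatorname{sp}Z$, and hence an approximate eigenvalue of $Z$.

**(F3)** Call an $N\times N$ pair $T$, not necessarily Hermitian, *contractive* if $T_1^*T_1+T_2^*T_2\le I$. Then $\sum_{|w|=k}\|T_w\|_F^2\le N$. For Hermitian $\Lambda$, (F1) gives $\|(T\cdot\Lambda)^k\|^2\le N\operatorname{snr}(\Lambda)^k$. So $T\cdot\Lambda$ has spectral radius at most $\operatorname{snr}(\Lambda)^{1/2}$.

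**(F4)** Let $r\delta_w=\delta_{w1}$. The operator $r+r^*$ commutes with $s_1,s_2$. It has no eigenvector, being a direct sum of adjacency operators of half-lines. Therefore $F(s)$ has no nonzero finite-dimensional eigenspace, and all its spectrum is essential.

Since $F(s^\Lambda)$ is a finite-rank perturbation of copies of $F(s)$, its essential spectrum is $\operatorname{sp}F(s)$. Hence $e_F(\Lambda)\ge e_F(0)$, and $e_F(\Lambda)$ is an eigenvalue when the inequality is strict. Also, $e_F$ is continuous, is invariant under unitary conjugation, and satisfies $e_F(\Lambda\oplus\Lambda')=\max\{e_F(\Lambda),e_F(\Lambda')\}$.

### S2. A reduction for all aggregators

**Lemma 1.** *Let $F$ have order at most $N$.*

*(a) Suppose the real number $z$ is not an eigenvalue of $F(s)$. There is a contractive $N\times N$ pair $T$ such that $T\cdot\Lambda$ has eigenvalue $1$ whenever $F(s^\Lambda)$ has eigenvalue $z$.*

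*(b) Suppose $F$ detects the Hermitian pairs $\Lambda^{(1)},\dots,\Lambda^{(J)}$. There is one contractive $N\times N$ pair $T$ such that each $T\cdot\Lambda^{(j)}$ has a real eigenvalue greater than $1$.*

*Proof.* (a) By (2.1), $L=b_0\otimes I-\sum_mb_m\otimes s_m$ is injective. Write vectors of $\mathbb C^N\otimes\mathcal F$ as $\xi=(\xi_w)$ and put
$$\mathcal H=\{\xi:(L\xi)_w=0\text{ for all }w\ne\emptyset\}.$$
Injectivity gives $\dim\mathcal H\le N$.

Define $(T_m\xi)_w=\xi_{wm}$. The definition of $s_m$ gives
$$(LT_m\xi)_w=(L\xi)_{wm}+1\{w=\emptyset\}\,b_m\xi_\emptyset.$$
For $\xi\in\mathcal H$, this says $LT_m\xi=b_m\xi_\emptyset\otimes\delta_\emptyset$. Thus $T_m$ preserves $\mathcal H$, and clearly $\|T_1\xi\|^2+\|T_2\xi\|^2\le\|\xi\|^2$.

Let $\Lambda$ have size $d$, and let $z$ be an eigenvalue of $F(s^\Lambda)$. By (2.1), some $\eta\ne0$ satisfies
$$L\eta=\sum_m(b_m\otimes\Lambda_m)\eta_\emptyset\otimes\delta_\emptyset,$$
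where $L$ acts as the identity on $\mathbb C^d$. Then $\eta\in\mathcal H\otimes\mathbb C^d$, and the right side equals $L(T\cdot\Lambda)\eta$. Injectivity gives $(T\cdot\Lambda)\eta=\eta$. Restrict $T$ to $\mathcal H$ and pad it with zeros to size $N$.

(b) Choose $z$ with $e_F(0)<z<\min_je_F(\Lambda^{(j)})$. By (F4), there are $t_j\in(0,1)$ for which $z=e_F(t_j\Lambda^{(j)})$ is an eigenvalue. By (a), $T\cdot\Lambda^{(j)}$ has eigenvalue $1/t_j$. ∎

### S3. Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* Let $Z=\sum_mT_m\otimes I\otimes\ell_m$. Since $\ell_m^*\ell_l=1\{m=l\}I$,
$$\langle\xi,\{I-F_T(s^\Lambda)\}\xi\rangle=\|(I-Z)\xi\|^2-\langle\xi_\emptyset,(T\cdot\Lambda)\xi_\emptyset\rangle.\tag{S.1}$$
By (F2), $1$ is an approximate eigenvalue of $Z$, so $e_{F_T}(0)=1$. The $\emptyset$ coordinate of $(I-Z)\xi$ is $\xi_\emptyset$. Hence (S.1) is nonnegative if $\lambda_1(T\cdot\Lambda)\le1$.

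Otherwise, take a unit top eigenvector $\psi$ of $T\cdot\Lambda$, and let $\xi=\sum_{k\ge0}t^kZ^k(\psi\otimes\delta_\emptyset)$ with $0<t<1$. The summands are orthogonal, so (F2) gives
$$\|(I-Z)\xi\|^2\le1+\sqrt N\,\frac{(1-t)^2}{1-t^2}.$$
Thus (S.1) is negative for $t$ close to $1$. ∎

*Proof of Theorem 1.* (a) Necessity follows from Lemma 1(b) and (F3). For sufficiency, apply Proposition 2 and (F2) with $T=\Lambda/\operatorname{snr}(\Lambda)^{1/2}$.

(b) Index $3\times3$ matrices by $0,1,2$. Let $T_m$ have entries $2^{-1/4}$ in positions $(0,m)$ and $(m,0)$, and zeros elsewhere. Its map $\Phi$ fixes $\operatorname{diag}(\sqrt2,1,1)$, so $\operatorname{snr}(T)=1$.

The lower $2\times2$ block of $I-F_T(x)$ is $(1+2^{-1/2})I$, and its Schur complement is
$$(1+\sqrt2)I-Q(x)/(1+\sqrt2).$$
Therefore $e_Q(0)=(1+\sqrt2)^2$, and $Q$ detects the same signals as $F_T$. The criterion follows from
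$$\lambda_1(T\cdot\Lambda)=2^{-1/4}\|\Lambda_1^2+\Lambda_2^2\|^{1/2}.$$
Finally, (F2) gives $\operatorname{snr}(\Lambda)\le\|\Lambda_1^2+\Lambda_2^2\|$, with equality when both matrices are multiples of $I$. Hence $\rho_K(Q)=\sqrt2$. ∎

### S4. Proof of Theorem 2

Write $c_N=\cos\{\pi/(N+1)\}$. The pair (3.1) satisfies
$$C\cdot\bar C=(\mathbf J\otimes\mathbf J+\mathbf J^\top\otimes\mathbf J^\top)/2.$$
This is half the adjacency matrix of a disjoint union of paths, the longest having $N$ vertices. So $\operatorname{snr}(C)=c_N$.

*Upper bound.* For $K=2$, write the signal as $R(\cos\phi,\sin\phi)$, so that its snr is $R^2$. A diagonal unitary conjugates $C\cdot\Lambda$ to $RC_1$, whose top eigenvalue is $Rc_N$. By Proposition 2, the path aggregator detects the signal exactly when $R\sqrt{c_N}>1$.

*Lower bound.* Put $\phi_j=2\pi j/(N+1)$ for $j=0,\dots,N$. Suppose $F$ detects all $N+1$ scalar signals $R(\cos\phi_j,\sin\phi_j)$. Lemma 1(b) provides a contractive $T$ and nonzero vectors $\psi_j\in\mathbb C^N$ with
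$$(\cos\phi_j\,T_1+\sin\phi_j\,T_2)\psi_j=\mu_j\psi_j,\qquad\mu_j>1/R.\tag{S.2}$$

These $N+1$ vectors are linearly dependent. Multiplying them by scalars, not all zero, we may assume $\sum_j\psi_j=0$. Then $\psi=(\psi_0,\dots,\psi_N)$ is a nonzero element of $\mathbb C^N\otimes\mathbf 1^\perp$, where $\mathbf 1^\perp\subset\mathbb C^{N+1}$.

The matrix $\operatorname{diag}(e^{\mathrm i\phi_j})$ cyclically permutes the Fourier basis. Its compression to $\mathbf 1^\perp$ is therefore $\mathbf J$ in a suitable orthonormal basis. So $\operatorname{diag}(\cos\phi_j)$ and $\operatorname{diag}(\sin\phi_j)$ compress to $C_1$ and $C_2$.

Let $M>R^{-1}I$ be the compression of $\operatorname{diag}(\mu_j)$. Projecting (S.2) onto $\mathbb C^N\otimes\mathbf 1^\perp$ gives
$$(T\cdot C)\psi=(I\otimes M)\psi.$$
With $C'_m=M^{-1/2}C_mM^{-1/2}$, the matrix $T\cdot C'$ fixes $(I\otimes M^{1/2})\psi$. By (F3),
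$$1\le\operatorname{snr}(C')\le\|M^{-1}\|^2c_N.$$

For $N=1$ this is impossible for any $R$, since $c_1=0$. For $N\ge2$ it forces $R^2>1/c_N$, so one of the signals with $R^2=1/c_N$ is missed. For $K>2$, multiply the missed signal by $I_{K-1}$, which changes neither its snr nor $e_F$. ∎

### S5. Proof of Theorem 3(a) and (b)

(a) The operators $\sum_m\ell_m\otimes\ell_m$ and $\sum_m\ell_m\otimes\ell_m^*$ have norms $\sqrt2$ and $1$. Together with their adjoints they sum to $s\cdot s$. Hence $\operatorname{snr}(s^{(h)})\le2+2\sqrt2$. Applying (F2) to $\Lambda$ gives
$$\max\operatorname{sp}(s\cdot\Lambda)\ge2\operatorname{snr}(\Lambda)^{1/2}.$$

To truncate this bound, let $\varphi(k)=\sqrt{2/(h+2)}\sin\{\pi(k+1)/(h+2)\}$ for $0\le k\le h$, and let $\varphi(k)=0$ otherwise. For $a\in\mathbb Z$, let $D_a$ multiply $\delta_w$ by $\varphi(|w|-a)$. Then
$$\sum_aD_a^2=I,\qquad\sum_aD_as_mD_a=\cos\frac{\pi}{h+2}\;s_m.$$

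For $a\ge0$, the compression of $s$ to lengths $a,\dots,a+h$ is a direct sum of copies of $s^{(h)}$. For $a<0$, it is a compression of $s^{(h)}$. Consequently,
$$\lambda_1(s^{(h)}\cdot\Lambda)\ge2\cos\frac{\pi}{h+2}\;\operatorname{snr}(\Lambda)^{1/2}.$$
Proposition 2 completes the proof.

(b) Signals form a real space of dimension $K(K-1)$, normed by $\operatorname{snr}^{1/2}$. Its unit sphere has an $\varepsilon/4$-net with at most $(12/\varepsilon)^{K(K-1)}$ points. Let $T$ be their direct sum. It has size at most $(12/\varepsilon)^{K^2}$, and $\operatorname{snr}(T)=1$.

If $\operatorname{snr}(\Lambda)=1$ and $T^0$ is the nearest net point, then (F1) and (F2) give $\lambda_1(T^0\cdot\Lambda)\ge1-\varepsilon/4$. Therefore $\rho_K(F_T)\le(1-\varepsilon/4)^{-2}\le1+\varepsilon$. ∎

### S6. Proof of Theorem 3(c)

We pack triples of unitaries, convert them into separated signals, and show that a small aggregator cannot detect them all.

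Let $\kappa_0=2\sqrt2/3<0.943$. We use three known facts about independent Haar triples $u,v\in U(q)^3$ as $q\to\infty$.

* **(H1)** On traceless matrices with the Frobenius norm, $X\mapsto\frac13\sum_au_aXu_a^*$ has norm at most $\kappa_0+o_P(1)$ (Hastings, 2007; Pisier, 2014, Lemma 1.8).
* **(H2)** $\|\frac13\sum_au_a\otimes\bar v_a\|\le\kappa_0+o_P(1)$. This is strong convergence with $q$-dimensional coefficients (Bordenave and Collins, 2023; Chen et al., 2024), applied conditionally on $v$. The norm with free Haar unitaries in place of $u$ is $\kappa_0$, by Fell's absorption principle and Akemann and Ostrand (1976).
* **(H3)** A function on $U(q)^6$ that is $L$-Lipschitz in the Frobenius metric exceeds its mean by $t$ with probability at most $\exp(-c_0qt^2/L^2)$, for an absolute $c_0>0$ (Meckes and Meckes, 2013).

A *variant* of a triple is obtained by permuting it and, optionally, taking the adjoint of all three entries.

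**Lemma 2.** *There is $c_1>0$ such that, for all large $q$, some family of at least $e^{c_1q^2}$ triples in $U(q)^3$ has the following property. If $u$ is a member and $v$ is a variant of another member, then $\|\frac13\sum_au_a\otimes\bar v_a\|\le0.943$.*

*Proof.* Fix $\eta>0$ with $\kappa_0+7\eta\le0.943$. Put $m=\lceil2/\eta^2\rceil$ and $R=\eta^{-m}$. Let $\tau=q^{-1}\operatorname{tr}$, $\|X\|_1=\tau|X|$ and $\|X\|_2^2=\tau(X^*X)$. We must bound the form
$$B(X,Y)=\tfrac13\sum_a\tau(Y^*u_aXv_a^*)$$
when $\|X\|_2=\|Y\|_2=1$. Its modulus is always at most each of $\|X\|_2\|Y\|_2$, $\|X\|_1\|Y\|$ and $\|X\|\|Y\|_1$.

Call a triple *good* if the norm in (H1) is at most $\kappa_0+\eta$. Variants of good triples are good. As in Pisier (2014, Lemma 1.11), polar decomposition and Cauchy–Schwarz give
$$|B(X,Y)|^2\le\tfrac13\sum_a\tau(|Y^*|u_a|X^*|u_a^*)\cdot\tfrac13\sum_a\tau(|Y|v_a|X|v_a^*).$$
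Separating off the traces, we obtain for good $u,v$
$$|B(X,Y)|\le\|X\|_1\|Y\|_1+(\kappa_0+\eta)\|X\|_2\|Y\|_2.\tag{S.3}$$

Next define
$$g(u,v)=\sup_{\|X\|,\|Y\|\le R}\{|B(X,Y)|-\kappa_0\|X\|_2\|Y\|_2\}.$$
This function is $R^2q^{-1/2}$-Lipschitz, and $\mathbb Eg\to0$ by (H2). By (H3), $\mathbb P(g>\eta)\le e^{-3c_1q^2}$ for some $c_1>0$ and all large $q$.

Sample $2\lceil e^{c_1q^2}\rceil$ independent triples. By a union bound, with probability tending to one, $g\le\eta$ for all distinct pairs and all variants. By (H1) and Markov's inequality, at least half of the triples are good with probability tending to one. Keep the good ones.

Now let $\|X\|_2=\|Y\|_2=1$. For some $0\le k<m$, the singular values of $X$ and $Y$ in $(\eta^{-k},\eta^{-k-1}]$ contribute at most $\eta^2$ to $\|X\|_2^2+\|Y\|_2^2$. Deleting them changes $B$ by at most $2\eta$. Let $X_-,Y_-$ contain the smaller singular values, and $X_+,Y_+$ the larger ones. Then
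$$\|X_-\|,\|Y_-\|\le\eta^{-k},\qquad\|X_+\|_1,\|Y_+\|_1\le\eta^{k+1}.$$
The two mixed terms are each at most $\eta$ in modulus. Apply $g\le\eta$ to $(X_-,Y_-)$ and (S.3) to $(X_+,Y_+)$. This gives
$$|B(X,Y)|\le\kappa_0(\|X_-\|_2\|Y_-\|_2+\|X_+\|_2\|Y_+\|_2)+7\eta\le\kappa_0+7\eta.\qquad∎$$

**Lemma 3.** *For all large $q$, there are at least $e^{c_1q^2}$ Hermitian pairs $H^{(j)}$ of size $6q$ with $\operatorname{snr}(H^{(j)})=1$ and $\|H^{(i)}\cdot\bar H^{(j)}\|\le\gamma:=0.995$ for $i\ne j$.*

*Proof.* For a triple $u=(u_a)_{a\in\mathbb Z_3}$ from Lemma 2, let
$$S=\bigoplus_{a\in\mathbb Z_3}S_a,\qquad S_a=\begin{pmatrix}0&u_a\\u_a^*&0\end{pmatrix}.$$
Let $\Gamma$ cyclically shift the three blocks. For $k=-1,0,1$, let $E_k$ be its spectral projection for the eigenvalue $e^{2\pi\mathrm ik/3}$. Put $y_k=4k/3$ and $d_k=(1+y_k^2)^{1/2}$, so that $d_0=1$ and $d_{\pm1}=5/3$. Define
$$Y=\sum_ky_kE_k,\quad D=\sum_kd_kE_k,\quad H_1=D^{-1/2}SD^{-1/2},\quad H_2=D^{-1/2}YD^{-1/2}.$$
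Since $S^2+Y^2=D^2$, we have $\sum_mH_mDH_m=D$. By (F2), $\operatorname{snr}(H)=1$.

Let $S',H'$ come from another member $v$. The map $\Sigma(Z)=SZS'$ is a self-adjoint involution for the Frobenius inner product. Let $\mathcal E(Z)=\sum_kE_kZE_k$, which is the orthogonal projection onto block circulant matrices. On the $l$th circulant block, $\mathcal E\Sigma\mathcal E$ acts by
$$Z_l\mapsto\tfrac13\sum_aS_{a+l}Z_lS'_a.$$
This map permutes the four $q\times q$ sub-blocks of $Z_l$. It acts on them by $X\mapsto\frac13\sum_au_{a+l}Xv_a^*$, by $X\mapsto\frac13\sum_au_{a+l}Xv_a$, and by the adjoints of these two maps. Hence $\|\mathcal E\Sigma\mathcal E\|\le\kappa:=0.943$.

Take $b=1.65$. Since $(b-\Sigma)^{-1}=(b+\Sigma)/(b^2-1)$,
$$\|\mathcal E(b-\Sigma)^{-1}\mathcal E\|\le\frac{b+\kappa}{b^2-1}.$$
Equivalently, $b-\Sigma\ge\frac{b^2-1}{b+\kappa}\mathcal E$. Thus
$$\Sigma\le\frac{1+\kappa b}{b+\kappa}\,\mathcal E+b(I-\mathcal E)\le0.986\,\mathcal E+1.65\,(I-\mathcal E).\tag{S.4}$$

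For any $X$, put $Z=D^{-1/2}XD^{-1/2}$. Then
$$\gamma\|X\|_F^2-\Big\langle X,\sum_mH_mXH'_m\Big\rangle=\sum_{k,l}(\gamma d_kd_l-y_ky_l)\|E_kZE_l\|_F^2-\langle Z,\Sigma Z\rangle.$$
For $k=l$, the coefficient is at least $(25\gamma-16)/9>0.986$. For $k\ne l$, it is at least $5\gamma/3>1.65$. By (S.4), $H\cdot\bar H'\le\gamma I$.

The reflection $a\mapsto-a$ of the blocks fixes $D$ and changes $Y$ to $-Y$. So $-H'$ is unitarily equivalent to the pair built from $(-v_{-a})_a$. Up to sign, that triple is a variant of $v$, and the same argument gives $-H\cdot\bar H'\le\gamma I$. ∎

*Proof of Theorem 3(c).* Let $F$ have order $N$ and $\rho_K(F)\le1.005$. Fix $\nu\in(1.005,1/\gamma)$, and put $q=\lfloor(K-1)/12\rfloor$.

Each pair $\sqrt\nu(H^{(j)}\oplus\bar H^{(j)})$ is unitarily equivalent to a real symmetric pair. After padding with zeros, it is a signal with snr $\nu$, so $F$ detects it. By (F4), $F$ detects $\sqrt\nu H^{(j)}$ or its conjugate. Conjugating the whole family if necessary and relabelling, we may assume that $F$ detects $\sqrt\nu H^{(j)}$ for $j\le J$, where $J\ge e^{c_1q^2}/2$.

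Lemma 1(b) gives one contractive $T$ for which each $T\cdot H^{(j)}$ has a real eigenvalue above $\nu^{-1/2}$. Write a corresponding eigenvector as an $N\times6q$ matrix $\Psi_j$ with $\|\Psi_j\|_F=1$. For every $k$,
$$\nu^{-k/2}\le\sum_{|w|=k}\operatorname{tr}(T_wV_{j,w}),\qquad V_{j,w}=\Psi_j(H_w^{(j)})^\top\Psi_j^*.\tag{S.5}$$

Regard $M=\Psi_i^*\Psi_j$ as a vector, of norm at most one. Then
$$\sum_{|w|=k}\operatorname{tr}(V_{i,w}^*V_{j,w})=\langle M,(\bar H^{(i)}\cdot H^{(j)})^kM\rangle.$$
By Lemma 3, this has modulus at most $1$ for $i=j$ and at most $\gamma^k$ for $i\ne j$.

Average (S.5) over $j$, and apply Cauchy–Schwarz and (F3). We obtain
$$\nu^{-k}\le N(J^{-1}+\gamma^k).$$
With $k=\lfloor\log J/\log(1/\gamma)\rfloor$, this yields $N\ge\frac12(\nu\gamma)^{-k}$. Since $\nu\gamma<1$ and $k$ is at least a constant multiple of $K^2$ for large $K$, the result follows. ∎

### S7. Proof of Proposition 1

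**Step 1: reduction to spiked matrices.** Consider one chain with transition probabilities $(a,b)$ in a small closed disc around $(\alpha,\beta)$. All estimates in this step are uniform over that disc. Put
$$M_1=\sum_{t=1}^n(1-X^{t-1})(X^t-a),\quad M_2=\sum_{t=1}^nX^{t-1}(1-X^t-b),\quad n_0=\sum_{t=1}^n(1-X^{t-1}).$$
The martingales $M_1,M_2$ have bounded increments and are uncorrelated. Moreover,
$$(a+b)n_0=bn+X^n-X^0-M_1+M_2,$$
and $\hat a-a=M_1/n_0$ when $n_0>0$. Azuma's inequality therefore gives, in every $L^k$,
$$\sqrt n(\hat a-a)=\frac{a+b}{b}\frac{M_1}{\sqrt n}+o(1),\qquad\mathbb EM_1^2=\frac{nab(1-a)}{a+b}.$$
The symmetric statements hold for $\hat b$.

The score of the chain is $(M_1/\{a(1-a)\},\,M_2/\{b(1-b)\})+O(1)$. The derivative of an expectation is its covariance with the score. Hence the Jacobian of $(a,b)\mapsto\mathbb E(\hat a,\hat b)$ tends to $I$. It follows that, uniformly in $i\ne j$,
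$$\mathbb E\widehat P_m(i,j)=c_{m,n}+\sigma_m\sqrt{p/n}\,(U\Lambda_mU^\top)_{ij}+o\{(np)^{-1/2}\},$$
where $c_{m,n}$ does not depend on $i,j$.

Since $U^\top\mathbf 1=0$, the off-diagonal average is $c_{m,n}+o_P\{(np)^{-1/2}\}$. The empirical variance is $\{\sigma_m^2+o_P(1)\}/n$. Let $W_m=\sigma_m^{-1}\sqrt{n/p}\,(\widehat P_m-\mathbb E\widehat P_m)$, with zero diagonal. Using $\|W_m\|=O_P(1)$ from Step 2, we get
$$\|A_m-\widetilde A_m\|=o_P(1),\qquad\widetilde A_m=W_m+U\Lambda_mU^\top.$$
The vectors $\sqrt p\,(W_1(i,j),W_2(i,j))$, $i<j$, are independent and centered. Uniformly in $i,j$, they have covariance $I+o(1)$ and bounded moments of every order.

**Step 2: the noise.** For every matrix polynomial $G$ and word $w$, we claim
$$\|G(W)\|\le\|G(s)\|+o_P(1),\qquad U^\top W_wU=\langle\delta_\emptyset,s_w\delta_\emptyset\rangle I+o_P(1).\tag{S.6}$$

Truncate the entries of $\sqrt pW_m$ at $p^{1/4}$ and recenter them. This changes $W_m$ by $o_P(1)$ in norm. We use the spectrum universality theorem of Brailovskaya and van Handel (2024). It concerns a $d$-dimensional Hermitian matrix that is a constant plus a sum of independent centered terms of norm at most $R$. With probability at least $1-de^{-t}$, its spectrum is within Hausdorff distance
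$$C(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt)$$
of the spectrum of the Gaussian matrix with the same mean and covariance. Here $\sigma^2$ is the norm of the matrix variance, and $\sigma_*^2$ is the largest variance of a bilinear form in unit vectors.

For a fixed Hermitian linear matrix polynomial in $W$, we have $R=O(p^{-1/4})$, $\sigma=O(1)$ and $\sigma_*=O(p^{-1/2})$. The distance is therefore $o_P(1)$. The matching Gaussian pair can be coupled with two independent GOE matrices so that the off-diagonal differences have variance $o(1/p)$. The differences then have norm $o_P(1)$.

By Schultz (2005), the spectrum of the GOE version lies asymptotically in any neighborhood of the spectrum at $s$. By the linearization theorem of Haagerup and Thorbjørnsen (2005), this inclusion for all Hermitian linear matrix polynomials implies the first claim in (S.6).

For the second claim, let $|w|=k$ and expand an entry as a sum over walks $i_0,\dots,i_k$. Each walk has expected weight $O(p^{-1-k/2})$, and this vanishes unless every edge is used at least twice. Only trees with $k/2+1$ vertices, traversed twice, contribute in the limit. These walks are closed and correspond to noncrossing pairings. Since $U^\top U=I$, their total is $\langle\delta_\emptyset,s_w\delta_\emptyset\rangle I+o(1)$. In the variance, contributing pairs of walks share an edge and visit at most $k+1$ vertices. The variance is thus $O(1/p)$.

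**Step 3: part (a).** Expand any $G(\widetilde A)$ into words in $W_m$ and $U\Lambda_mU^\top$. By (S.6), in probability,
$$(I\otimes U)^\top G(\widetilde A)(I\otimes U)\longrightarrow\text{the }(\emptyset,\emptyset)\text{ block of }G(s^\Lambda).\tag{S.7}$$
Polynomials in $s^\Lambda$ applied to vectors supported at $\emptyset$ span a dense subspace. Transferring such test vectors by (S.7), and using (F4), gives
$$\lambda_1\{F(A)\}\ge e_F(\Lambda)-o_P(1),\qquad\lambda_j\{F(A)\}\ge e_F(0)-o_P(1)\quad\text{for fixed }j.\tag{S.8}$$

For the upper bound, add a constant to $F$ so that $F(s^\Lambda)\ge0$. Write $e=e_F(\Lambda)$, so that $0\le F(s)\le eI$ by (F4). The operator $F(s^\Lambda)^k-F(I\otimes s)^k$ has rank at most $Ck$ and norm at most $e^k$.

By (S.6) and cyclicity of the trace, $\|F(\widetilde A)^k-F(W)^k\|_F$ converges to the Hilbert–Schmidt norm of this operator. Hence
$$\|F(\widetilde A)\|^k\le(1+\sqrt{Ck})e^k+o_P(1).$$
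Taking $k$ large proves (a).

**Step 4: parts (b) and (c).** If $F$ has degree at most two, each word in $F(\widetilde A)-F(W)$ starts with $U$ or ends with $U^\top$. Thus
$$\lambda_1\{F(A)\}\le e_F(0)+C\|(I\otimes U^\top)v_1\|+o_P(1),$$
which proves (b).

For (c), Lemma 1(a) shows that $e_F(0)$ is an eigenvalue of $F(s^{t\Lambda})$ for only finitely many $t$. Take any other $t$ for which $t\Lambda$ is not detected. By (a) and (S.8), $\lambda_j\{F(A)\}\to e_F(0)$. By (S.7), the spectral measures of $F(A)$ at the columns of $I\otimes U$ converge weakly in probability to measures with no atom at $e_F(0)$. Their masses at $\lambda_j\{F(A)\}$ therefore tend to zero, and the sum of these masses bounds $\|(I\otimes U^\top)v_j\|^2$. ∎
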